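# WHEN R-LEARNING CONVERGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Baird (1993) left open whether R-learning, Schwartz's algorithm for maximizing average reinforcement, always converges. This report answers the question for the tabular algorithm, with the greedy action determined before each update. The learning rates are proportional to $t^{-b}$ for the R values and to $t^{-a}$ for the estimate $\rho$ of average reinforcement, where $1/2<a,b<1$. The system follows one $\varepsilon$-greedy trajectory, $0<\varepsilon<1$, in a finite communicating Markov decision process (MDP) with bounded reinforcement.

If $a>b$, then with probability one $\rho$ converges to the optimal average reinforcement, and the greedy policy attains that average from some time on. If $a\le b$, then for every $\varepsilon$ and every choice of the rate constants there is an MDP on which, with probability one, the greedy policy is suboptimal infinitely often. The R values converge to a solution of the Bellman equation on every such MDP if and only if $a>b>2/3$. The positive results extend to weakly communicating MDPs under any fair update schedule. They need no visit counters, reference state, projection, or uniqueness of the optimal policy.

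## 1. INTRODUCTION

This report determines which power-law learning rates, with exponents strictly between $1/2$ and $1$, make tabular R-learning converge. Baird (1993) showed that a fixed point of the algorithm need not identify the best of the policies that maximize average reinforcement. The more basic question, whether the algorithm converges at all, was posed there and has to my knowledge remained open. Section 2 gives notation and reviews earlier work. Section 3 states the algorithm and summarizes the results. Section 4 constructs an MDP on which R-learning fails when $\rho$ is learned on the same time scale as the R values, or a faster one. Section 5 analyzes the R values when $\rho$ is held fixed. Section 6 uses that analysis to prove convergence when $\rho$ is learned slowly. Section 7 discusses implementation and the limits of the results.

## 2. LEARNING SYSTEMS FOR AVERAGE REINFORCEMENT

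Every MDP in this report has a finite number $N$ of state-action pairs $i=(x,u)$. Performing $i$ yields a bounded random reinforcement with mean $r(i)$, and a next state with distribution $P(i,\cdot)$. Given $i$, this outcome is independent of the past. A *policy* assigns an action to each state.

An MDP is *communicating* if every state can be reached from every other under some policy. It is *weakly communicating* if this is true within a closed set of states, and the remaining states are transient under every policy. In either case the optimal average reinforcement $\rho^*$ is the same from all states. A policy that attains $\rho^*$ from all states is *gain-optimal*.

A *table* is a vector $R\in\mathbb R^N$. Scalars are identified with constant tables, inequalities hold entry by entry, and tables are measured in the maximum norm. The *span* of a table is its largest entry minus its smallest. Define:

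$$V_R(x)=\max_u R(x,u),\qquad (FR)(i)=r(i)+\sum_{x'}P(i,x')V_R(x') \tag{1}$$

Replacing $V_R(x')$ by $R(x',\pi(x'))$ gives an affine map $F_\pi\le F$, with $F_\pi R=FR$ when $\pi$ is greedy for $R$. The map $F$ is monotone and commutes with adding constants. Any map with these two properties is nonexpansive. In a weakly communicating MDP, the Bellman equation

$$FR-R=\rho^* \tag{2}$$

has a solution (Puterman, 1994, chapters 8 and 9). Solutions need not be unique, even up to a constant. The distance from $R$ to the set of solutions is written $D(R)$.

The proofs use Azuma's inequality, martingale convergence, and the following bound of Hoffman (1952). For each matrix $A$ there is a constant $H$ such that, whenever $\{z:Az\le c\}$ is nonempty, every $w$ lies within $H\|(Aw-c)_+\|$ of that set.

R-learning was proposed by Schwartz (1993). Singh (1994) gave variants, and Mahadevan (1996) studied it experimentally. Convergence has since been proved for other algorithms, notably RVI Q-learning (Abounadi, Bertsekas, and Borkar, 2001) and Differential Q-learning (Wan, Naik, and Sutton, 2021). Wan, Yu, and Sutton (2024) extend these results to weakly communicating MDPs. Yu, Wan, and Sutton (2024) prove convergence to a single point, and Kar, Chandak, Singh, and Bhatnagar (2026) give a rate for RVI Q-learning.

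In those algorithms, $\rho$ is a fixed function of the table. Their asynchronous convergence theory uses a visit counter for each pair, so that all entries effectively learn at one speed. R-learning has neither property. The usual theory of two time scales (Borkar, 1997) does not apply either, because the table has no equilibrium when $\rho$ is held at a wrong value.

Learning without visit counters has been studied for the linear problem of evaluating one policy. Blaser, Wang, and Zhang (2026) give sufficient conditions for convergence, and Antrobius and Zhang (2026) show that off-policy evaluation can diverge. The underlying matrix question is that of Bierkens and Ran (2014). Section 4 uses an instability of this kind, but produces it from the learning system's own exploration and shows that it corrupts the policy.

## 3. THE R-LEARNING ALGORITHM

The system stores a table $R_t$ and a scalar $\rho_t$. Its policy $\pi_t$ is greedy for $R_t$, with ties broken by a fixed rule. The learning rates $\alpha_t$ and $\beta_t$ are positive and deterministic.

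> **R-learning**
>
> Perform $i_t=(x_t,u_t)$. Set $I_t=1$ if $u_t=\pi_t(x_t)$, and $I_t=0$ otherwise. Observe the reinforcement $r_t$ and the next state $x'_t$, and compute:
>
> $$\delta_t=r_t-\rho_t+V_{R_t}(x'_t)-R_t(i_t) \tag{3}$$
>
> $$R_{t+1}(i_t)=R_t(i_t)+\beta_t\delta_t,\qquad \rho_{t+1}=\rho_t+\alpha_tI_t\delta_t \tag{4}$$
>
> All other entries are unchanged.

These are updates (9) and (10) of Baird (1993), both evaluated at the values stored before the step. A step with $u_t=\pi_t(x_t)$ is a *greedy step*. On an *$\varepsilon$-greedy trajectory*, $x_{t+1}=x'_t$, and $u_t$ is uniformly random with probability $\varepsilon$ and equal to $\pi_t(x_t)$ otherwise. The *power-law rates* are:

$$\alpha_t=\alpha_1t^{-a},\qquad \beta_t=\beta_1t^{-b},\qquad \alpha_1,\beta_1\in(0,1] \tag{5}$$

**Table 1. Guarantees for $\varepsilon$-greedy R-learning**

| Exponents | Policy eventually gain-optimal | $\rho_t\to\rho^*$ and $D(R_t)\to0$ | $R_t$ converges to a solution of (2) |
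|---|---|---|---|
| $a\le b$ | no | no | no |
| $a>b$, $b\le2/3$ | yes | yes | no |
| $a>b>2/3$ | yes | yes | yes |

Here $1/2<a,b<1$ and $0<\varepsilon<1$. "Yes" means that the property holds with probability one on every communicating MDP. "No" means that it fails with probability one on some communicating MDP. No entry depends on $\varepsilon$, $\alpha_1$, $\beta_1$, or the initial values.

## 4. R-LEARNING WITH A FAST ESTIMATE OF $\rho$

The estimate $\rho$ feeds the errors of all states back to each state. If many rarely visited states respond to $\rho$ only after a delay, this feedback can produce a growing oscillation.

**Theorem 1.** *Let $0<\varepsilon<1$, and use the rates (5) with $1/2<a\le b\le1$. There is an MDP with two actions, irreducible under every policy, on which $\varepsilon$-greedy R-learning behaves as follows. From any initial values, with probability one, $\pi_t$ fails to be gain-optimal for infinitely many $t$.*

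**Proof:**

Let $q=1-\varepsilon/2$. Choose a rational $\sigma\in(q,1)$ and an integer $m\ge2$ with $\cos(2\pi/(m+1))>\sigma$. The states form layers $0,\dots,m$, of integer sizes $n_l=n_0\sigma^{-l}$. Each transition chooses a layer as follows, and then a uniformly random state in that layer.

- From layer $0$, both actions lead to layer $m$ with a small probability $p>0$, and otherwise to layer $0$.
- From layer $l\ge1$, action $u^+$ leads to layer $l-1$. Action $u^-$ leads to layer $l-1$ with probability $(\sigma-q)/(1-q)$, and otherwise to layer $0$.

The reinforcement is $\zeta_t$ for $u^+$ and $\zeta_t-1$ for $u^-$, where the $\zeta_t$ are independent and uniform on $[-1,1]$. Every policy gives an irreducible chain, so the only gain-optimal policy is $\pi^+$, which always chooses $u^+$. Here $\rho^*=0$, and (2) is solved by $R^*(x,u^+)=0$, $R^*(x,u^-)=-1$.

Fix $t_0$. Define the *frozen process* by using $\pi^+$ in place of $\pi_t$ from time $t_0$ on: in choosing actions, in defining $I_t$, and in taking the maximum in (3). On the event that $\pi_t=\pi^+$ for all $t\ge t_0$, it coincides with R-learning. It therefore suffices to show that, with probability one, the frozen process has $R_t(x,u^-)>R_t(x,u^+)$ for some $x$ and some $t\ge t_0$.

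Write $X_t=(e_t,y_t)=(R_t-R^*,\rho_t)$. The frozen path of states and actions is a Markov chain independent of the later noise $\zeta_t$, and:

$$X_{t+1}=X_t+k_t(\zeta_t+\varphi_t\cdot X_t) \tag{6}$$

where the vectors $k_t$ and $\varphi_t$ depend only on $t$ and the path. A solution of (6) with $\zeta\equiv0$ is called *homogeneous*.

*Step 1: averaging.* Let $d(i)>0$ be the stationary probability of pair $i$, and define:

$$\Lambda(e,y)(i)=d(i)\Big[\sum_{x'}P(i,x')e(x',u^+)-e(i)-y\Big]$$

Then $\sum_x\Lambda(e,y)(x,u^+)=q(c\cdot e-y)$ for a fixed vector $c$.

Cut time into blocks, the block that starts at $t$ having $\lceil t^{1/4}\rceil$ steps. Exponential deviation bounds and the Borel–Cantelli lemma show that, with probability one, the transition frequencies in a block tend to their stationary values and the block means of $\zeta_t$ tend to zero. Within a block, $X$ moves by $o(1)(1+\|X\|)$. Interpolating between block ends, on the time scale $s=\sum\beta_t$, gives:

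$$\dot e=\Lambda(e,y)+o(1)(1+\|X\|),\qquad \dot y=\frac{\alpha}{\beta}\Big[q(c\cdot e-y)+o(1)(1+\|X\|)\Big] \tag{7}$$

Let $\eta=\lim\alpha_t/\beta_t\in(0,\infty]$. Sample $X$ at block ends spaced $\ell+o(1)$ apart in $s$, for a constant $\ell>0$. The samples satisfy:

$$X^{k+1}=MX^k+o(1)(1+\|X^k\|) \tag{8}$$

for a fixed matrix $M$. If $\eta<\infty$, this follows from Gronwall's inequality, with $M=\exp(\ell J)$ and $J$ the matrix of the limiting system in (7).

If $\eta=\infty$, then (7) shows that, a time $s\le2\ell$ after a sample,

$$|y-c\cdot e|\le C\|X^k\|\exp\Big(-q\int_0^s\frac\alpha\beta\Big)+o(1)\sup_{[0,s]}(1+\|X\|)$$

Gronwall's inequality then gives (8) with $Je=\Lambda(e,c\cdot e)$ and $M(e,y)=(\exp(\ell J)e,\ c\cdot\exp(\ell J)e)$.

In both cases, homogeneous solutions satisfy (8) with error $o(1)\|X^k\|$, uniformly over solutions.

*Step 2: unstable modes.* Take $\ell$ so small that $|\ell\operatorname{Im}\lambda|<\pi$ for all eigenvalues $\lambda$ of $J$. The eigenvectors of $M$ with eigenvalues outside the unit circle are then the nonzero complex solutions of:

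$$\lambda e=\Lambda(e,y),\qquad \sum_xe(x,u^+)=y/\eta,\qquad \operatorname{Re}\lambda>0 \tag{9}$$

Call these *modes*. The eigenvalue of a mode is $\exp(\ell\lambda)$. Four facts are needed.

(a) *Every mode has $y\ne0$.* Otherwise an entry of $e$ of largest modulus gives $|\lambda+d(i)|\le d(i)$.

(b) *No mode has a real eigenvalue.* If $\lambda$ were real, the mode could be taken real with $y=-1$. The smallest entry of $e$ would satisfy $\lambda e(i)\ge d(i)$. Then $e>0$, contradicting the second equation in (9).

(c) *Every mode has $e(x,u^-)\ne e(x,u^+)$ for some $x$.* In layers $0$ and $1$ the two actions have the same transitions, but different stationary probabilities because $q>1/2$. Equality at such a state forces both $e(x,u^+)=0$ and $\sum_{x'}P((x,u^+),x')e(x',u^+)=y$. The first of these in layer $0$ and the second in layer $1$ give $y=0$, contradicting (a).

(d) *A mode exists if $p$ is small.* Layer $l\ge1$ has $p\sigma^{m-l}$ times the stationary probability of layer $0$. So if $d(x,u^+)=d_0$ in layer $0$, then $d(x,u^+)=p\sigma^md_0$ in every other layer. Put $\lambda=p\sigma^md_0z$, and $e(x,u^+)=v_l$ on layer $l$. The entries for $u^-$ are determined by their own equations. The rest of (9) is the square system:

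$$y=p(v_m-v_0-\sigma^mzv_0),\qquad (1+z)v_l=v_{l-1}-y\quad(1\le l\le m),\qquad \sum_ln_lv_l=y/\eta$$

Its determinant is a polynomial in $z$ and $p$. For $p=0$ and $z\neq-1$, it vanishes exactly when $\sum_{l=0}^m(\sigma(1+z))^{-l}=0$. One root is $z=\sigma^{-1}\exp(2\pi\sqrt{-1}/(m+1))-1$, which has positive real part. By Hurwitz's theorem, a root with positive real part persists for small $p>0$. Fix such a $p$.

*Step 3: the modes are excited.* Let $\mathcal U\ne\{0\}$ be the invariant subspace of $M$ belonging to the eigenvalues outside the unit circle. Write $X=U+W$, with $U\in\mathcal U$ and $W$ in the complementary invariant subspace. Choose norms and numbers $1<\theta_1<\theta<\theta_2$ such that $\|MU\|\ge\theta_2\|U\|$ and $\|MW\|\le\theta_1\|W\|$.

By (8), once $\|U^k\|\ge1+\|W^k\|$ at a late sample, this remains true. In that case $\|X^k\|/\theta^k\to\infty$ and $\|W^k\|/\|U^k\|\to0$, and the solution is called *fast*. Otherwise $\|X^k\|=O(\theta^k)$, and the solution is called *slow*. The same alternative holds for homogeneous solutions. One that starts in $\mathcal U\setminus\{0\}$ at a late sample is fast.

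Fix the path. Let $\mathcal W_t$ be the subspace of vectors that start a slow homogeneous solution at time $t$. Suppose that $k_t\in\mathcal W_{t+1}$ for all $t\ge t_0$. Then (6) shows that $\mathcal W_t=\mathcal W_{t+1}$ for all such $t$, and that every increment of every homogeneous solution lies in this common subspace $\mathcal W$. Dividing a fast homogeneous solution by its norm and taking a limit point gives a nonzero vector in $\mathcal W\cap\mathcal U$. That vector would start a solution that is both slow and fast.

Hence $k_t\notin\mathcal W_{t+1}$ for some $t$ determined by the path. Given the path, $X_{t_0}$, and all the other noise, at most one value of $\zeta_t$ makes $X$ slow. So $X$ is fast with probability one. (This step is a linear counterpart of the avoidance of unstable points in Pemantle, 1990.)

*Step 4: a fast solution changes the policy.* Let $g_x(X)=e(x,u^-)-e(x,u^+)$. Suppose $X$ is fast and $g_x(X_t)\le1$ for all $x$ and all $t\ge t_0$. Let $U\in\mathcal U\setminus\{0\}$ be a limit point of $X^k/\|X^k\|$. By (8), $g_x(M^nU)\le0$ for all $x$ and all $n\ge0$.

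The series $\sum_n-g_x(M^nU)z^n$ has nonnegative coefficients. It is a rational function, and by (b) it has no real pole. Pringsheim's theorem states that a series with nonnegative coefficients and finite radius of convergence is singular at that radius. So the series is a polynomial.

The vectors $M^nU$, for large $n$, therefore span a nonzero invariant subspace of $\mathcal U$ on which every $g_x$ vanishes. Its complexification contains a mode, contradicting (c). Thus $g_x(X_t)>1$ for some $x$ and $t$, as required. □

## 5. THE R VALUES WITH $\rho$ HELD FIXED

From here on the MDP is weakly communicating, and constants may depend on it. The first lemma is an error bound, proved by the polyhedral argument of Robinson (1981). A related sharpness property is used by Zurek and Chen (2026).

**Lemma 1.** *There is a constant $K$ such that every table satisfies:*

$$D(R)\le K\|FR-R-\rho^*\|,\qquad \operatorname{span}R\le K(1+D(R))$$

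*If $D(R)$ is small enough, every policy greedy for $R$ is gain-optimal.*

**Proof:**

First, $\operatorname{span}R\le C(1+\|FR-R\|)$ for some $C$. Otherwise, shifting and rescaling a sequence of violating tables gives a limit $Z$ of span one with $Z(i)=\sum_{x'}P(i,x')V_Z(x')$. The states minimizing $V_Z$ form a set closed under all actions, so they include the whole communicating set. The states maximizing $V_Z$ form a set closed under a greedy policy, so they meet the communicating set. Then $V_Z$ and $Z$ are constant, a contradiction.

Solutions of (2) therefore have bounded span, which gives the second inequality. The same bound gives the first inequality wherever the residual $\|FR-R-\rho^*\|$ is bounded away from zero. For small residuals, consider the polyhedron of tables for which a given $\pi$ is greedy. On it $F=F_\pi$. If it contains a solution, Hoffman's bound applies. If not, the residual has a positive minimum on it, because a bounded linear program attains its optimum.

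Finally, a greedy policy satisfies $F_\pi R-R\ge\rho^*-2D(R)$, so its average reinforcement is at least $\rho^*-2D(R)$ from every state. There are finitely many policies. □

Now let $\tau\le1/2$ be the reciprocal of an integer, let $0<\kappa\le1$, and consider the iteration:

$$Z_{j+1}=\Psi_j(Z_j),\qquad \Psi_j(Z)=Z+\Gamma_j(FZ-Z-\rho) \tag{10}$$

Each $\Gamma_j$ is an arbitrary diagonal matrix with diagonal entries in $[\kappa\tau,\tau]$. Each $\Psi_j$ is monotone and commutes with adding constants. The *time* of step $j$ is $j\tau$, and its *Bellman error* is $B^j=FZ_j-Z_j-\rho$.

If $\rho\ne\rho^*$, the table drifts forever, and the Bellman error need not settle. The central fact is that the part of the error with the wrong sign nevertheless dies out, uniformly in $\rho$ and in the matrices $\Gamma_j$.

**Lemma 2.** *For each $\kappa$ and each $\chi>0$ there is an integer $L$, independent of $\tau$, $\rho$, $Z_0$, and the $\Gamma_j$, with the following property. Let $D=D(Z_0)$. If $\rho\le\rho^*$, then:*

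$$B^j\ge-2D\ \text{ for all }j,\qquad B^j\ge-\chi D\ \text{ for }j\tau\ge L$$

*If $\rho\ge\rho^*$, the same bounds hold for $-B^j$.*

**Proof:**

Let $\rho\le\rho^*$. Call $W$ a *subsolution* if $FW-W\ge\rho$. Solutions of (2) are subsolutions. So are constant shifts of subsolutions, and suprema of families of subsolutions that are bounded above. Each table $W$ therefore has a largest subsolution $\underline W\le W$. Define:

$$h(W)=\|W-\underline W\|,\qquad f(W)=\|(\rho+W-FW)_+\|$$

Then $f\le h$ and $h(Z_0)\le2D$.

If $W$ is a subsolution, then $W\le\Psi_j(W)\le FW-\rho\le F\Psi_j(W)-\rho$, so $\Psi_j(W)$ is also a subsolution. Hence $\underline Z_{j+1}\ge\Psi_j(\underline Z_j)\ge\underline Z_j$. With $e_j=Z_j-\underline Z_j$ and $h_j=h(Z_j)$, this gives:

$$e_{j+1}\le e_j+\Gamma_j(h_j-e_j),\qquad e_{j+1}\le e_j+\Gamma_jB^j \tag{11}$$

So $h_j$ is nonincreasing, which proves $B^j\ge-2D$.

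*Step 1: decay under an error bound.* Suppose that, for some $c\in(0,1]$:

$$f(W)\ge c\,h(W)\quad\text{whenever }h(W)\le2D \tag{12}$$

The claim is that $h_j$ is multiplied by at most $1-(\kappa c/32N)^N$ in every $N$ units of time. The argument is a quantitative, one-sided form of the method of Tseng, Bertsekas, and Tsitsiklis (1990), which removes extreme coordinates one at a time.

Assume $h_0>0$, and call $h_0-e_j(i)$ the *slack* of entry $i$. By (11), slack is nonnegative and retains at least a fraction $1-\tau$ at each step. It therefore retains at least a quarter over one unit of time.

Let $0<\theta\le h_0$, and suppose $h_j\ge h_0-\theta/2$. Then some entry has slack less than $\theta$ and has $B^j(i)\le-c\theta/2$. To see this, put:

$$W=\max(\underline Z_j,\ Z_j-h_0+\theta)$$

Since $\underline Z_j\le W\le Z_j$, it follows that $\underline W=\underline Z_j$ and $\theta/2\le h(W)\le2D$. By (12), some $i$ has $(FW-W-\rho)(i)\le-c\theta/2$. By monotonicity this is impossible where $W(i)=\underline Z_j(i)$. So $W(i)=Z_j(i)-h_0+\theta>\underline Z_j(i)$, which says that the slack is less than $\theta$. Monotonicity also gives $B^j(i)\le(FW-W-\rho)(i)$. By (11), this entry gains slack at least $\kappa\tau c\theta/2$ at step $j$.

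Set $\theta_k=(\kappa c/32N)^kh_0$. By induction on $k\le N$, at time $k$ either $h\le h_0-\theta_k$, or $k$ entries have slack at least $\theta_k$. The first alternative persists once it holds. In the second, with $k<N$, those $k$ entries keep slack at least $\theta=\theta_k/4$ for the next unit of time. If $h$ falls below $h_0-\theta/2$ during that unit, the first alternative holds at time $k+1$. Otherwise, at each of the $1/\tau$ steps, one of the other entries gains $\kappa\tau c\theta_k/8$. At least a quarter of each gain survives to time $k+1$, so one of those entries then has slack at least $\theta_{k+1}$.

At $k=N$, both alternatives give $h\le h_0-\theta_N$. This proves the claim.

*Step 2: obtaining the error bound.* For each policy, let $g_\pi=\max_W\min_i(F_\pi W-W)(i)$. This is the value of a bounded linear program. Suppose no $g_\pi$ lies in $[\rho-\zeta D,\rho)$, where $\zeta>0$.

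If $f(W)\le\zeta D$, a policy greedy for $W$ has $g_\pi\ge\rho-\zeta D$, and hence $g_\pi\ge\rho$. The polyhedron $\{W':F_\pi W'-W'\ge\rho\}$ is then nonempty and consists of subsolutions. Hoffman's bound, followed by a downward shift, gives $h(W)\le2Hf(W)$, with one $H$ for all policies. If instead $f(W)>\zeta D$ and $h(W)\le 2D$, then $f(W)\ge\zeta h(W)/2$. So (12) holds with $c=\min(1,1/2H,\zeta/2)$.

*Step 3: uniformity.* Suppose no $L$ works. Then there are iterations, with parameters $\rho_n$ and $D_n>0$, that have $f>\chi D_n$ at times tending to infinity. Pass to a subsequence on which $(\rho_n-g_\pi)/D_n$ converges in $[-\infty,\infty]$ for every $\pi$. Let $\rho'_n$ be the least of $\rho_n$ and those $g_\pi$ for which the limit is zero. Then $\rho_n-\rho'_n=o(D_n)$. Also, for some fixed $\zeta>0$ and all large $n$, no $g_\pi$ lies in $[\rho'_n-\zeta D_n,\rho'_n)$.

By steps 1 and 2, there is a fixed integer time $L'$ in which the iteration with $\rho'_n$ takes any table with $h\le2D_n$ to one with $f\le\chi D_n/2$. Here $h$ and $f$ are defined using $\rho'_n$. Start that iteration from the original table, a time $L'$ before the violation, using the same $\Gamma_j$. This is permitted because lowering $\rho$ cannot increase $h$. By nonexpansiveness, the two iterations end within $L'(\rho_n-\rho'_n)$ of each other. The original therefore has $f\le\chi D_n/2+o(D_n)$, a contradiction.

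For $\rho\ge\rho^*$, apply the argument through step 1 to the map $W\mapsto-F(-W)$ and the constant $-\rho$. That map is also monotone and commutes with adding constants. In this case (12) follows directly from Hoffman's bound, since $\{W:FW-W\le\rho\}$ is a single nonempty polyhedron with a fixed constraint matrix. □

Three consequences will be used. Put $y=\rho-\rho^*$ and $D=D(Z_0)$. Iterations with $\rho$ and with $\rho^*$, started at the same table, differ by at most $j\tau|y|$. Both halves of Lemma 2 apply to the latter, so:

$$\|B^j\|\le(2j\tau+1)|y|+\begin{cases}2D,&j\tau<L\\ \chi D,&j\tau\ge L\end{cases} \tag{13}$$

Next, let $L_0$ be the value of $L$ for $\chi=1/2K$. With $\rho=\rho^*$, the distance $D(Z_j)$ never increases, and by Lemma 1 it halves in time $L_0$. Repeating the comparison on successive intervals of length $L_0$ gives:

$$D(Z_j)\le2^{-\lfloor j\tau/L_0\rfloor}D+3L_0|y| \tag{14}$$

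Finally, let $R^*$ be a solution nearest to $Z_0$. If $y\le0$, the smallest entry of $Z_j-R^*$ rises by at least $\kappa\tau|y|$ at each step. So for every state:

$$V_{Z_j}(x)-V_{Z_0}(x)\ge\kappa j\tau|y|-2D \tag{15}$$

If $y\ge0$, the same bound holds with the left side negated.

## 6. CONVERGENCE OF R-LEARNING

A *schedule* is any rule, possibly random, for choosing $i_t$ from the past. The *weight* of a set of steps is the sum of $\beta_t$ over it. A schedule is *$\kappa$-fair* if, for each $\tau>0$, with probability one, every sufficiently late interval of weight at least $\tau/2$ gives weight at least $\kappa\tau$ to each of these kinds of step:

- the steps that perform $i$, for each pair $i$;
- the greedy steps in $x$, for each state $x$.

The frequencies of these steps need not be equal, and need not converge.

**Lemma 3.** *If $\beta_t$ is nonincreasing and $\beta_t\log t\to0$, then an $\varepsilon$-greedy trajectory in a communicating MDP is $\kappa$-fair, for some $\kappa$ depending only on the MDP and on $\varepsilon>0$.*

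**Proof:**

There are $n$ and $p>0$ such that, given any past, a step of a given kind occurs within $n$ steps with probability at least $p$. Take the shortest interval starting at $t$ with weight at least $\tau/2$, and divide it into groups of $n$ steps. The smallest learning rates of the complete groups sum to at least $\tau/2n-2\beta_t$. For large $t$, Azuma's inequality shows that the given kind receives weight less than $p\tau/4n$ with probability at most $\exp(-c/\beta_t)$, where $c>0$ does not depend on $t$. These probabilities are summable. □

**Theorem 2.** *For every weakly communicating MDP and every $\kappa\in(0,1]$ there is an $\eta_0>0$ with the following property. From any initial values, with probability one, $\rho_t\to\rho^*$, $D(R_t)\to0$, and $\pi_t$ is gain-optimal for all large $t$, if:*

*(i) The schedule is $\kappa$-fair.*

*(ii) $\beta_t$ is nonincreasing, $\beta_t\log t\to0$, and $\sum_t\alpha_t=\infty$.*

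*(iii) The ratio $\eta_t=\alpha_t/\beta_t$ satisfies $\limsup\eta_t<\eta_0$ and $\eta_{t+1}/\eta_t=1+o(\beta_t)$.*

*For the rates (5) with $0<b<a<1$, conditions (ii) and (iii) always hold, and under (i), with probability one:*

$$|\rho_t-\rho^*|+D(R_t)=O\big(\sqrt{\beta_t\log t}\big) \tag{16}$$

*The conclusions remain true if $I_t=1$ on additional steps, chosen before their outcomes are seen.*

**Proof:**

Set $\chi=\kappa^2/(128(3L_0+1))$, take $L$ from Lemma 2, and choose an integer $T\ge\max(3L_0,(2L+1)/\chi)$. The constants $\tau$ and $\eta_0$ will be chosen small afterwards. The symbol $C$ denotes constants that may depend on $T$, but not on $\tau$ or $\eta_0$.

From some step on, divide time into deterministic *blocks* with weights in $(\tau/2,\tau]$. Group these into *windows* of $T/\tau$ blocks. Write:

$$B_t=FR_t-R_t-\rho_t,\qquad \xi_t=\delta_t-B_t(i_t),\qquad \mu_t=D(R_t)+|\rho_t-\rho^*|$$

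Then $\|B_t\|\le2\mu_t$, and $\xi_t$ has mean zero given the past, $i_t$, and $I_t$.

Consider a late window starting at $t_0$. Let $D$, $y$, $\mu$, and $\eta$ be the values of $D(R_t)$, $\rho_t-\rho^*$, $\mu_t$, and $\eta_t$ at $t_0$. Primes denote their values at the start of the next window. By (iii), $\eta_t=\eta(1+o(1))\le2\eta\le1$ throughout the window.

*Step 1: noise.* By Lemma 1, $|\delta_t|$ is at most a constant times $1+\mu_t$. So $1+\mu_t$ grows by at most a constant factor in a window, and $|\xi_t|\le C(1+\mu)$. Let $\omega$ be the largest absolute value of the sums

$$\sum\beta_t\xi_t\mathbf 1\{i_t=i\},\qquad \sum(\alpha_t/\eta)I_t\xi_t$$

over all pairs $i$ and all subintervals of the window. Azuma's maximal inequality, with failure probability $t_0^{-2}$, and the Borel–Cantelli lemma show that with probability one all late windows satisfy:

$$\omega\le C(1+\mu)\sqrt{\beta_{t_0}\log t_0} \tag{17}$$

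*Step 2: comparison with fixed $\rho$.* Since $\mu_t\le\mu+2\omega+4\sum_{t_0\le s<t}\beta_s\mu_s$, Gronwall's inequality gives $\mu_t\le C(\mu+\omega)$ in the window. Hence $|\rho_t-\rho_{t_0}|\le C\eta(\mu+\omega)$. Also, $R_t$ and $B_t$ vary by at most $C(\tau\mu+\omega)$ over two adjacent blocks.

Let $\Gamma_j$ hold the weights given to the pairs in block $j$. By (i), these lie in $[\kappa\tau,\tau]$. Run (10) from $Z_0=R_{t_0}$ with $\rho=\rho_{t_0}$. The effect of block $j$ on $R$ is that of $\Psi_j$, up to an error of $C\tau((\tau+\eta)\mu+\omega)+\omega$. These errors at most add, since each $\Psi_j$ is nonexpansive. Put:

$$E=(\tau+\eta+o(1))\mu+\omega/\tau$$

Then $\|R_t-Z_j\|\le CE$ and $\|B_t-B^j\|\le CE$ for $t$ in block $j$, and $\|Z_{j+1}-Z_j\|\le CE$. Moreover:

$$|y'-y-\eta\Phi|\le C\eta E,\qquad\text{where }\Phi=\sum_{t\in\text{window}}\beta_tI_tB_t(i_t) \tag{18}$$

*Step 3: $\rho$ moves in the right direction.* Suppose $y\le0$. By Lemma 2, the negative terms of $\Phi$ have total size at most $(2L+\chi T)D+CE$.

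To bound the positive terms, fix a state $x$. Among the greedy steps in $x$ during block $j$, let $s_j$ be one that minimizes $B_s(i_s)_+$, and call the minimum $p_j$. By (i), the positive terms of $\Phi$ sum to at least $\kappa\tau\sum_jp_j$. The pair $i=i_{s_j}$ is greedy at step $s_j$, so:

$$V_{R_{s_j}}(x)-V_{R_{s_{j-1}}}(x)\le R_{s_j}(i)-R_{s_{j-1}}(i)\le2\tau\big(p_j+C(\tau\mu+\omega)\big)+\omega$$

Summing over $j$ and using (15) gives $2\tau\sum_jp_j\ge\kappa T|y|-2D-CE$. Since $\chi T\ge2L+1$:

$$\Phi\ge\tfrac12\kappa^2T|y|-2\chi TD-CE \tag{19}$$

If $y\ge0$, the same bound holds for $-\Phi$. In that case, let $s_j$ minimize the negative part of $B_s(i_s)$, and use:

$$V_{R_{s_{j+1}}}(x)-V_{R_{s_j}}(x)\ge R_{s_{j+1}}(i_{s_j})-R_{s_j}(i_{s_j})$$

Neither argument restricts how often the greedy action changes.

*Step 4: contraction.* By (13), $|\Phi|\le3T^2|y|+2\chi TD+CE$, which limits any overshoot past $\rho^*$. Take $3\eta_0T^2\le1$. Then (18), (19), and (14) give:

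$$|y'|\le(1-\tfrac12\eta\kappa^2T)|y|+2\eta\chi TD+C\eta E,\qquad D'\le\tfrac18D+3L_0|y|+CE$$

By (17), $\tau$ and $\eta_0$ can be fixed so small that, in late windows:

$$CE\le\min(\tfrac18,\ \chi T,\ \tfrac14\kappa^2T)\,\mu+\nu$$

where $\nu$ is a constant multiple of $\sqrt{\beta_{t_0}\log t_0}$. These choices depend only on the MDP and $\kappa$. Then:

$$|y'|\le(1-\tfrac14\eta\kappa^2T)|y|+3\eta\chi TD+\eta\nu,\qquad D'\le\tfrac14D+(3L_0+1)|y|+\nu \tag{20}$$

Let $Y=|y|+8\eta\chi TD$. Using $\eta'\le2\eta$ and the choice of $\chi$:

$$Y'\le(1-\tfrac18\eta\kappa^2T)|y|+7\eta\chi TD+C\eta\nu\le(1-\tfrac18\eta\kappa^2T)Y+C\eta\nu \tag{21}$$

The sum of $\eta$ over all windows is infinite by (ii), and $\nu\to0$. Therefore $Y\to0$. So $y\to0$, and $D\to0$ by (20). The bound $\mu_t\le C(\mu+\omega)$ extends this to all steps, and Lemma 1 gives the claim about $\pi_t$.

For the rates (5) with $b<a<1$, a window contains $O(1/\beta_{t_0})$ steps. So $\nu/\nu'=1+O(1/(t_0\beta_{t_0}))=1+o(\eta)$. Dividing (21) by $\nu'$ shows that $Y/\nu$ is bounded. Then $D/\nu$ is bounded by (20), which proves (16).

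The proof used only that $I_t\in\{0,1\}$ is chosen before the outcome and equals one on greedy steps. This gives the last claim. □

Taking $I_t=1$ on every step, Theorem 2 also proves convergence of $\rho_t$ and $D(R_t)$ for Differential Q-learning without visit counters, under conditions (i)–(iii).

Theorem 2 leaves the table free to move along the set of solutions. Whether it comes to rest depends on a second threshold.

**Theorem 3.** *Use the rates (5) with $1/2<b<a<1$, and any initial values.*

*(i) If $b>2/3$, then on every weakly communicating MDP, under every $\kappa$-fair schedule, $R_t$ converges with probability one to a solution of (2).*

*(ii) If $b\le2/3$, consider the MDP with one state and two actions, each giving reinforcement $\pm1$ with equal probability. For every $0<\varepsilon<1$, both R values of $\varepsilon$-greedy R-learning tend to $+\infty$ with probability one.*

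**Proof:**

For (i), the increments of $R_t(i)$ are $\beta_t(B_t(i)+\xi_t)\mathbf 1\{i_t=i\}$. By (16), $\sum\beta_t\|B_t\|<\infty$. The noise terms form a martingale whose conditional variances have a finite sum, so their series converges as well. The limit solves (2) because $D(R_t)\to0$.

For (ii), $\rho^*=0$ and the solutions of (2) are the constant tables. Let $q=1-\varepsilon/2$. Let $S_t$ be the sum of the two R values and $G_t$ their absolute difference. Then:

$$S_{t+1}=S_t+\beta_tr_t-\beta_t\rho_t+\beta_t(q-I_t)G_t+(1-q)\beta_tG_t \tag{22}$$

By Theorem 2, $G_t\to0$. So $\sum\beta_tr_t$ and $\sum\beta_t(q-I_t)G_t$ are convergent martingales. It remains to show that $\sum\beta_t\rho_t$ converges and that $\sum\beta_tG_t=\infty$.

Here $\rho_{t+1}=\rho_t+\alpha_tI_t(r_t-\rho_t)$, so $\rho_t$ is bounded. Thus $\rho_{t+1}=(1-q\alpha_t)\rho_t+\alpha_t\zeta_t$, with bounded martingale differences $\zeta_t$. When this recursion is unrolled, the squared coefficients of the $\zeta_s$ sum to $O(\alpha_t)$. Azuma's inequality gives $\rho_t=O(\sqrt{\alpha_t\log t})$. Now:

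$$q\beta_t\rho_t=(\rho_t-\rho_{t+1})\beta_t/\alpha_t+\beta_t\zeta_t$$

The last terms form a convergent martingale. The others have a convergent sum by summation by parts, since $\beta_t/\alpha_t$ is proportional to $t^{a-b}$ and $a/2<b$.

Next, $G_{t+1}=|G_t+\Delta_t|$, where:

$$\Delta_t=\beta_t\big[(2I_t-1)(r_t-\rho_t)-(1-I_t)G_t\big]$$

Put $w_t=(\beta_t\log t)^{-1/2}$ for $t\ge2$. This sequence is eventually increasing, and $w_t(G_t+|\rho_t|)$ is bounded by (16). Summation by parts shows that the partial sums of

$$w_t(G_{t+1}^2-G_t^2)=2w_tG_t\Delta_t+w_t\Delta_t^2$$

are bounded above. Eventually $\Delta_t^2\ge\beta_t^2/4$, and $\sum\beta_t^{3/2}/\sqrt{\log t}=\infty$ because $b\le2/3$. Therefore $\sum w_tG_t\Delta_t=-\infty$.

The terms $w_tG_t\beta_t(2I_t-1)r_t$ form a convergent martingale. The rest of $w_tG_t\Delta_t$ has absolute value at most $\beta_tG_tw_t(G_t+|\rho_t|)=O(\beta_tG_t)$. Hence $\sum\beta_tG_t=\infty$. By (22), $S_t\to+\infty$, while $G_t\to0$. □

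Theorems 1, 2, and 3, with Lemmas 1 and 3, establish every entry of Table 1.

## 7. IMPLEMENTATION ISSUES

A choice such as $\beta_t=t^{-3/4}$ and $\alpha_t=t^{-7/8}$ gives all the guarantees in Table 1 without any knowledge of the MDP. A small constant ratio $\alpha_t/\beta_t$ gives the conclusions of Theorem 2 on a given MDP, but Theorem 1 shows that no constant ratio works on all of them. The threshold $\eta_0$ and the constant in (16) are not explicit.

The drift in Theorem 3 is easy to remove. Subtracting one constant from the whole table changes neither $\delta_t$, $\rho_t$, nor $\pi_t$. Under the conditions of Theorem 2 the span of the table stays bounded, so subtracting its largest entry keeps it bounded.

Some presentations of R-learning test whether $u_t$ is greedy after the table has been changed. That test depends on the noise in the same step, and nothing is claimed here about that variant. The guarantee on the policy is gain-optimality. Baird's example still shows that R-learning need not achieve the stronger property of T-optimality.

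## 8. CONCLUSION

Consider $\varepsilon$-greedy R-learning as defined in Section 3, with power-law exponents strictly between $1/2$ and $1$. It learns a gain-optimal policy on every finite communicating MDP with bounded reinforcement exactly when $\rho$ is learned on a slower time scale than the table. The R values always converge to a solution of the Bellman equation exactly when, in addition, $b>2/3$. The positive results hold because the Bellman errors acquire a common sign even though the table has no equilibrium, and that sign tells $\rho$ which way to move. Explicit finite-time bounds and constant learning rates remain to be analyzed.
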